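# Input-Sparsity Time Frequent Directions for Integer Matrices of Moderate Magnitude

Claude

*Autonomous unpublished manuscript*

## Abstract

We study one-pass algorithms that read the rows of an integer matrix $A\in\mathbb Z^{n\times d}$, use $O(d(k+\alpha^{-1}))$ space, and return $B$ with $\|A^TA-B^TB\|_2\le\alpha\|A-[A]_k\|_F^2$. Huang (2019) achieved leading running time $O(\mathsf{nnz}(A)k)$ and showed that improving it on all inputs requires faster multiplication of a sparse matrix by $k$ vectors. We prove that this obstruction depends on the presence of very large entries, and we locate the magnitude at which it appears.

Let $L$ be the largest squared row norm of $A$. We give an algorithm whose leading term is never more than $O(\mathsf{nnz}(A)k)$. It is $O(\mathsf{nnz}(A))$ whenever the entries are bounded by $\mathrm{poly}(k/\alpha)$, or $L\le\mathsf{nnz}(A)^{1-\delta}$ for a constant $\delta>0$. In particular, every $0/1$ matrix can be sketched in input-sparsity time with the space and error of Frequent Directions. Conversely, the inputs with $L\le\mathsf{nnz}(A)^{1+\delta}$ already encode general sparse-by-dense multiplication.

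**Keywords:** Matrix Sketching, Frequent Directions, Input-Sparsity Time

## 1. Introduction

A covariance sketch replaces a tall matrix $A$ by a short matrix $B$ such that $\|Bx\|^2$ is close to $\|Ax\|^2$ in every direction. Principal components, low rank approximations and preconditioners can then be computed from $B$. When the rows of $A$ arrive in a stream, the sketch has to be built in one pass, ideally in no more memory than $B$ occupies.

Frequent Directions (Liberty, 2013) does this with the best possible relation between space and error, up to the word size (Woodruff, 2014; Ghashami et al., 2016b). Its running time is less well understood. Huang (2019) asked whether the same guarantee can be obtained in time $O(\mathsf{nnz}(A)+(n+d)\,\mathrm{poly}(k/\alpha))$, and gave evidence against it by a reduction from matrix multiplication. That reduction multiplies $k$ columns of the input by a number larger than $nd$. It therefore says nothing about adjacency matrices, word counts, ratings or quantized measurements. This leaves the following question.

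- *How large must the entries of a matrix be before Frequent Directions accuracy costs more than input-sparsity time?*

### 1.1. Problem Definitions

Let $[A]_k$ be a best approximation to $A$ of rank at most $k$, and put $\mathsf{tail}_k(A)=\|A-[A]_k\|_F^2$.

**Definition 1 (Covariance Sketch)** *For $0<\alpha\le 1$, a matrix $B$ is an $(\alpha,k)$-cov-sketch of $A$ if*
$$\|A^TA-B^TB\|_2\le\alpha\cdot\mathsf{tail}_k(A).$$

We take $1\le k\le d$, since a sketch for $k=1$ also serves for $k=0$. Projecting $A$ onto the top $k$ right singular vectors of a $(\gamma/2k,k)$-cov-sketch gives squared Frobenius error at most $(1+\gamma)\mathsf{tail}_k(A)$ (Ghashami and Phillips, 2014; Huang, 2019, Lemma 3).

As in Huang (2019), the entries of $A$ are integers of magnitude $\mathrm{poly}(nd)$. Writing $a_i$ for the $i$th row, we measure their size by
$$U=\max_{i,j}|a_{ij}|,\qquad L=\max_i\|a_i\|^2 .$$
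Note that $U^2\le L\le dU^2$ and $\mathsf{nnz}(a_i)\le L$. The algorithm knows a bound $N=\mathrm{poly}(nd)$ with $N\ge\max(2,n,d,U)$. It does not need to know $U$ or $L$.

### 1.2. Previous Results

Put $\ell=k+\alpha^{-1}$. Frequent Directions (FD) computes an $(\alpha,k)$-cov-sketch in $O(d\ell)$ space and $O(nd\ell)$ time (Liberty, 2013; Ghashami and Phillips, 2014). Ghashami et al. (2016a) obtained leading term $O(\mathsf{nnz}(A)\ell\log d)$. The best published bound we know for general sparse inputs in this space is Theorem 9 of Huang (2019):
$$O(\mathsf{nnz}(A)k+nk^3)+\tilde O(d\alpha^{-3}+dk\alpha^{-2}).\tag{1}$$
Building on Musco and Woodruff (2017), Huang also showed that a leading term $o(\mathsf{nnz}(A)k)$ on all inputs would give the same saving for multiplying an arbitrary sparse matrix by $k$ vectors.

Such savings have recently been found for sufficiently dense patterns (Alman and Vassilevska Williams, 2026; Alman et al., 2027). For example, an $n\times n$ matrix with $n^{3/2}$ nonzeros can be multiplied by $\sqrt n$ vectors in truly subquadratic time. These bounds contain a term close to $n^2$, and we know of no such saving for general sparsity and small $k$.

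### 1.3. Our Contributions

Throughout, $\varepsilon\in(0,1]$ is an arbitrary constant.

1. We give an algorithm with $O(d\ell)$ space in which the term $\mathsf{nnz}(A)k$ of (1) is replaced by
$$\mathsf{nnz}(A)+\min\Big\{\mathsf{nnz}(A)k,\ \tilde O\big(k^2\alpha^{-2}(d+kLU^{\varepsilon})\big)\Big\}$$
(Theorem 10). Up to logarithmic factors in the additive term, this answers Huang's question positively when $U\le\mathrm{poly}(k/\alpha)$ or $L\le\mathsf{nnz}(A)^{1-\delta}$. Nothing is assumed about the spectrum, the sparsity pattern or the order of the rows.

2. Our main tool is a streaming algorithm that multiplies an integer matrix by $k$ vectors *exactly*, in $O(dk)$ space and time $O(\mathsf{nnz}(A)+nk^2)+\tilde O(dk^2+k^3U^\varepsilon\mathsf{tail}_k(A))$ (Theorem 8).

3. The exponent in the condition on $L$ is the right one. Input-sparsity time for all matrices with $L\le\mathsf{nnz}(A)^{1+\delta}$ would imply input-sparsity time for general sparse-by-dense multiplication (Theorem 16). For inputs of that size, our leading term remains $O(\mathsf{nnz}(A)k)$.

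| Algorithm | Inputs | Leading term |
|---|---|---|
| FD (Liberty, 2013) | all | $nd\ell$ |
| Ghashami et al. (2016a) | all | $\mathsf{nnz}(A)\ell\log d$ |
| Huang (2019) | all | $\mathsf{nnz}(A)k$ |
| Theorem 10 (**new**) | all | $\mathsf{nnz}(A)+\min\{\mathsf{nnz}(A)k,\tilde O(k^3\alpha^{-2}LU^\varepsilon)\}$ |
| Corollary 11 (**new**) | $U\le\mathrm{poly}(k/\alpha)$ or $L\le\mathsf{nnz}(A)^{1-\delta}$ | $\mathsf{nnz}(A)$ |

Table 1: One-pass $(\alpha,k)$-cov-sketches in $O(d\ell)$ space. Terms of the form $\tilde O((n+d)\,\mathrm{poly}(\ell))$ are left out.

### 1.4. Other Related Work

Input-sparsity time is known for low rank approximation (Clarkson and Woodruff, 2013), and up to logarithmic factors for ridge leverage score sampling (Cohen et al., 2017). The latter allows an extra error proportional to $\|Ax\|^2$ in direction $x$, which Definition 1 forbids. Wang et al. (2026) reduce the space of streaming projection-cost preserving sketches. Yin et al. (2026) speed up covariance sketching for sliding windows and distributed streams, at a cost of $\tilde O(d/\alpha)$ per row.

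From Huang (2019) we take three things: the splitting of $A^TA$ by an oblivious embedding, the idea of feeding sampled residuals to FD, and the treatment of low rank inputs. Online regression onto an oblivious sketch also appears in Woodruff and Yasuda (2023). Our correction of the row sample is a matrix form of the regression estimator of survey sampling (Cochran, 1977).

The data structure of Section 2 uses the fingerprints of Freivalds (1977), and nested bases of the kind found in hierarchical matrices (Hackbusch et al., 2000). Products that are fast because of other kinds of hidden structure were studied by Björklund and Lingas (2001) and Anand et al. (2025).

### 1.5. Matrix Preliminaries and Notations

Rows are row vectors, $A_{\le i}$ consists of the first $i$ rows of $A$, and $H^+$ is the pseudoinverse of $H$. We write $X[J]$ for the restriction of a matrix or row to the columns in $J$, and $[X;Z]$ for vertical concatenation. The notation $\tilde O$ hides powers of $\log N$. Hidden constants may depend on $\varepsilon$.

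Zero rows are discarded. Each row lists its nonzeros in increasing column order. This can be arranged in linear time and $O(d)$ space by bucket sorting batches of $\Theta(d)$ nonzeros.

Like the earlier analyses of FD, we count exact operations on real numbers, store one number per word, and do not analyze rounding. The products responsible for our speedup are computed modulo a prime of $O(\log N)$ bits, so no saving comes from packing many numbers into a word.

### 1.6. Tools

The lemmas below are variants of standard facts. Lemmas 4, 5 and 7 are proved in Appendix A.

**Frequent Directions.** We need only the simplest guarantee.

**Theorem 2 (Liberty, 2013)** *On a stream $X$, FD uses $O(d/\alpha)$ space and $O(d/\alpha)$ amortized time per row. It maintains $B$ with $O(1/\alpha)$ rows such that $\|X^TX-B^TB\|_2\le\alpha\|X\|_F^2$.*

**Row sampling.** The next identity is the usual variance computation (see Drineas et al., 2006). It holds because the variables $D_{ii}-1$ are independent, have mean zero, and have variance $w_i-1$.

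**Lemma 3** *Let $w_i\ge1$. Let $D$ be diagonal with independent entries, where $D_{ii}=w_i$ with probability $1/w_i$ and $D_{ii}=0$ otherwise. For fixed matrices $X,Z$ with rows $X_i,Z_i$,*
$$\mathsf E\|X^T(D-I)Z\|_F^2=\sum_i(w_i-1)\|X_i\|^2\|Z_i\|^2 .$$

**Subspace embedding.** We need an integer embedding with a fourth moment guarantee.

**Lemma 4** *There is a random $\Omega\in\mathbb Z^{d\times t}$, with $t=O(k)$, $t\le d$ and entries bounded by $\mathrm{poly}(k)$, that can be generated and stored in $O(dk)$ time and space. A product $a\Omega$ takes $O(\mathsf{nnz}(a)+k^2\log 2k)$ time. For every $A$, with probability $0.99$ there is an $X_0$ such that the rows $u_i$ of $A-A\Omega X_0$ satisfy*
$$\sum_i\|u_i\|^2=O(\mathsf{tail}_{2k}(A)),\qquad \sum_i\frac{\|u_i\|^4}{\|a_i\|^2}=O(\mathsf{tail}_{2k}(A)).$$

**Recursive residuals.** For a stream of real pairs $(c_i,a_i)\in\mathbb R^t\times\mathbb R^d$, define
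$$H_i=\sum_{j\le i}c_j^Tc_j,\qquad Y_i=\sum_{j\le i}c_j^Ta_j,$$
$$\tau_i=c_iH_i^+c_i^T,\qquad e_i=\sqrt{1-\tau_i}\,(a_i-c_iH_{i-1}^+Y_{i-1}).\tag{2}$$
The $\tau_i$ are online leverage scores (Cohen et al., 2016), and the $e_i$ are the recursive residuals of Brown et al. (1975). Let $C$ be the matrix with rows $c_i$.

**Lemma 5** *If $P_i$ is the orthogonal projection onto the column space of $C_{\le i}$, then*
$$\sum_{j\le i}e_j^Te_j=A_{\le i}^T(I-P_i)A_{\le i}.$$
*Given $\Gamma\in\mathbb R^{d\times4}$, one can compute $H_i$, $H_i^+$, $\tau_i$ and $e_i\Gamma$ in $O(\mathsf{nnz}(a_i)+t^2)$ time per row and $O(t^2)$ extra space, without forming $Y_i$.*

We call this procedure a *tracker*.

**Theorem 6 (Woodruff and Yasuda, 2022, Theorem 1.5)** *If $C$ has at most $N$ rows and integer entries bounded by $\mathrm{poly}(N)$, then $\sum_i\tau_i=O(t\log N)$.*

**Norm estimation.** Four Gaussian vectors will suffice, because we only use expectations.

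**Lemma 7** *Let $\Gamma\in\mathbb R^{d\times4}$ have independent $\mathcal N(0,1/4)$ entries. For every fixed $X\ne0$, we have $\mathsf E\|X\Gamma\|_F^2=\|X\|_F^2$ and $\mathsf E\|X\Gamma\|_F^{-2}\le2\|X\|_F^{-2}$.*

## 2. Algorithm for Exact Products

**Theorem 8 (LazyProduct)** *Consider a fixed stream of $n\le N$ updates $(y_i,a_i)\in\mathbb Z^t\times\mathbb Z^d$ with $t\le d$. Suppose the entries of $y_i$ are bounded by $\mathrm{poly}(N)$ and those of $a_i$ by $U$. There is a data structure of size $O(dt)$, initialized in expected time $O(dt)+\mathrm{polylog}(N)$, for which the following hold with probability $1-N^{-c}$, where $c$ is any desired constant.*

1. *Every call to Read returns the current sum $\sum_iy_i^Ta_i$ exactly, in $O(dt^2)$ time.*
2. *For every division of $A$ into consecutive blocks of rows $A^{(1)},\dots,A^{(g)}$, the total update time is*
$$O\Big(\mathsf{nnz}(A)+nt^2+t^2\Big(gd+(tU)^\varepsilon\sum_{j=1}^g\mathsf{tail}_t(A^{(j)})\Big)\log^3N\Big).$$

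The division into blocks is used only in the analysis.

**Overview of the algorithm.** Suppose a new row is a combination $a=\lambda B$ of $O(t)$ earlier rows. The update $y^Ta$ can then be recorded by adding $y^T\lambda$ to a small matrix, and the multiplication by $B$ can be postponed. A row that is only close to the span of $B$ does not have this form, but it may have it on most intervals of columns. We therefore keep a basis at every node of a binary tree of intervals, and descend only where the row is independent of that basis. A basis that grows too large is discarded. The next lemma shows that each such event uses up a definite part of the tail. Its determinant argument is in the spirit of Clarkson and Woodruff (2009).

**Lemma 9** *Let $m=(s+1)t$ for positive integers $s,t$.*

1. *A nonsingular $m\times m$ integer matrix $M$ with entries bounded by $U$ has $\mathsf{tail}_t(M)\ge\frac m2(mU)^{-2/s}$.*
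2. *If submatrices $M_1,M_2,\dots$ of $A$ occupy pairwise disjoint sets of positions, then $\sum_j\mathsf{tail}_t(M_j)\le\mathsf{tail}_t(A)$.*

**Proof** The $t$ largest singular values of $M$ are at most $mU$. Applying the AM–GM inequality to the squares of the other $st$ gives
$$1\le\det(M)^2\le(mU)^{2t}\Big(\frac{\mathsf{tail}_t(M)}{st}\Big)^{st}.$$
Since $st\ge m/2$, the first part follows. For the second part, approximate each $M_j$ by the corresponding submatrix of $[A]_t$, which has rank at most $t$, and add the squared errors. ■

Set $s=\lceil2/\varepsilon\rceil$ and $m=(s+1)t$. Choose a prime $p=\mathrm{poly}(N)$ that exceeds both $2N^{c+2}$ and twice the largest possible magnitude of an entry of the sum. All computations of the data structure are in $\mathbb F_p$. Draw a uniformly random column vector $\rho\in\mathbb F_p^d$.

Divide the columns into $\lceil d/m\rceil$ intervals of length at most $m$, and make them the leaves of a balanced binary tree. The tree has $\nu=O(d/t)$ nodes and $h=O(\log N)$ levels. Let $I_v$ be the interval covered by node $v$, and let $\rho_v$ be the part of $\rho$ on $I_v$.

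Each node has a *basis* $B_v$, initially empty. It consists of at most $m$ input rows restricted to $I_v$, and these restrictions are linearly independent. Only the leaves store $B_v$ explicitly. Node $v$ also stores:

- pivot columns $J_v\subseteq I_v$ for which $M_v=B_v[J_v]$ is square and invertible, together with $M_v$ and $M_v^{-1}$;
- the fingerprints $\varphi_v=B_v\rho_v$;
- for each child $u$, a matrix $\Psi_{vu}$ with $B_v[I_u]=\Psi_{vu}B_u$;
- a matrix $Z_v$ of postponed updates, with $t$ rows and one column for each basis row.

Finally, there is a $t\times d$ array $Y_0$, initially zero. With $B_v$ padded by zeros outside $I_v$, we maintain
$$\sum_iy_i^Ta_i=Y_0+\sum_vZ_vB_v.\tag{3}$$

---
**Algorithm 1** Express$(v,a)$

**Output:** coefficients $\lambda$ with $a[I_v]=\lambda B_v$, after extending $B_v$ if necessary.

1. Compute $\lambda=a[J_v]M_v^{-1}$ and $f=a[I_v]\rho_v$. If $f=\lambda\varphi_v$, return $\lambda$.
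2. If $v$ is a leaf, let $J=I_v$. Otherwise compute $\lambda_u=\text{Express}(u,a)$ for both children $u$, append a zero column to $\Psi_{vu}$ if $B_u$ grew, and let $J$ be the union of the two sets $J_u$.
3. Find $j\in J$ at which $a[J]-\lambda B_v[J]$ is nonzero. If there is none, abort.
4. Make $a[I_v]$ the last row of $B_v$. That is, append $j$ to $J_v$, $f$ to $\varphi_v$ and a zero column to $Z_v$, and update $M_v$ and $M_v^{-1}$. At an internal node append the row $\lambda_u$ to each $\Psi_{vu}$. At a leaf store $a[I_v]$.
5. Return $(0,\dots,0,1)$.

---
**Algorithm 2** LazyProduct

- **Push$(v)$.** If $v$ is a leaf, add $Z_vB_v$ to $Y_0[I_v]$. Otherwise add $Z_v\Psi_{vu}$ to $Z_u$ for both children $u$. Set $Z_v=0$.
- **Update$(y,a)$.** Compute $\lambda=\text{Express}(\text{root},a)$ and add $y^T\lambda$ to $Z_{\text{root}}$. Call a node *full* if its basis now has $m$ rows. Visit the full nodes and all their ancestors from the top down. *Clear* each one by calling Push and then emptying its basis.
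- **Read.** Push all nodes from the top down. Return $Y_0$ with its entries lifted to $(-p/2,p/2)$.

---

**Correctness.** First consider the ideal execution, in which line 1 tests exactly whether $x=a[I_v]-\lambda B_v$ is zero. Since $M_v$ is invertible, $x=0$ if and only if $a[I_v]$ is in the row space of $B_v$.

Suppose $x\ne0$. At a leaf, line 3 clearly succeeds. At an internal node, after line 2 the restriction $x[I_u]$ lies in the row space of $B_u$ for both children. It is therefore determined by $x[J_u]$, so $x[J]\neq 0$ and line 3 succeeds. The vector $x$ vanishes on $J_v$, so $j\notin J_v$. The enlarged $M_v$ is invertible because the Schur complement of the old one in it is $x_j\ne0$.

Extending a basis preserves the relations $B_v[I_u]=\Psi_{vu}B_u$ and the right side of (3). Push also preserves them. A node is cleared only after its parent has been emptied, so clearing preserves them too. The addition at the root increases the right side of (3) by $y^Ta$. Hence (3) holds after every update, and Read is correct.

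The vectors $x$ tested in the ideal execution do not depend on $\rho$, and there are at most $n\nu\le2N^2$ of them. The real test checks whether $x\rho_v=0$. For a fixed $x\ne0$ this happens with probability $1/p$. The two executions thus coincide with probability at least $1-N^{-c}$.

**Space and running time.** Each node stores $O(m^2)$ field elements, so the space is $O(dt)$. Push costs $O(t^3)$, so Read costs $O(dt^2)$.

When a row arrives, we copy its nonzeros into an array of length $d$, to be erased afterwards, and compute the prefix sums of $a_j\rho_j$ over its nonzeros. This takes $O(\mathsf{nnz}(a))$ time. Line 1 then costs $O(t^2)$ at the root. At other nodes it costs $O(t^2+\log d)$, using binary search for the ends of $I_v$.

Lines 3 and 4 cost $O(t^2)$. Indeed, $B_v[J_u]=\Psi_{vu}M_u$, so both $\lambda B_v[J]$ and the $j$th column of $B_v$ are obtained from matrix–vector products. The inverse is updated by the block inversion formula.

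Call an execution of line 4 an *insertion*. Every call to Express below the root is one of two calls made during an insertion at the parent. Let $\mu$ be the number of times a node becomes full. There are at most $h\mu$ clearings, and hence at most $m(\nu+h\mu)$ insertions. The total update time, including clearings, is
$$O\big(\mathsf{nnz}(A)+nt^2+(t^2+\log d)\,m(\nu+h\mu)\big).\tag{4}$$

It remains to bound $\mu$. When $v$ becomes full, its basis rows and pivot columns select an $m\times m$ submatrix of $A$. This submatrix is nonsingular modulo $p$, and hence over the reals. By Lemma 9 its rank-$t$ tail is at least $\frac m2(mU)^{-\varepsilon}$.

The submatrices selected on one level of the tree occupy disjoint positions. Different nodes use disjoint columns, and successive bases of one node come from disjoint intervals of time. For each node, at most $g-1$ of its submatrices have rows in more than one block. Applying the second part of Lemma 9 to each level and each block gives
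$$\mu\le g\nu+h\cdot\frac{2(mU)^\varepsilon}{m}\sum_j\mathsf{tail}_t(A^{(j)}).$$
Substituting this into (4), with $m\nu=O(d)$, proves Theorem 8. ■

Even when a fingerprint test errs, an update visits each node $O(1)$ times and costs $O(dt^2)$. For large $c$, such executions make a negligible contribution to the expected time.

## 3. Algorithm for Covariance Sketches

### 3.1. Overview of Our Algorithm

Let $C=A\Omega$ and split $A$ into its projection onto the column space of $C$ and a residual $R$. Put $\Delta=\|R\|_F^2$, which is $O(\mathsf{tail}_k(A))$. The Gram matrix of the projection is determined by $C^TC$ and $C^TA$. The first is cheap to maintain. The second is the source of the term $\mathsf{nnz}(A)k$. We proceed as follows.

1. Maintain $C^TC$ exactly.
2. Sample each row with probability about $\|a_i\|^2/(\alpha^2\Delta)$, favoring also the rows of high leverage. Regress $A$ on $C$ using the sample only.
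3. Compute the product needed for this regression with LazyProduct.
4. Sample again from the recursive residuals of the first sample, and compress the result with FD.

Step 2 alone saves nothing when $\Delta$ is small, because then every row is kept. Step 3 alone saves nothing when $\Delta$ is large. Together they work for every $\Delta$. Sampling at rate at most $L/(\alpha^2\Delta)$ from a matrix with tail at most $\Delta$ leaves a matrix with expected tail at most $L/\alpha^2$. We place the sampling weights in the vectors $y_i$, so the rows given to LazyProduct are unscaled integer rows and keep this small tail.

### 3.2. Our Algorithm

Define
$$\beta=4000t+\alpha^{-2},\qquad\eta=\frac1{4N^3},\qquad T=k^2\alpha^{-2}(d+kLU^\varepsilon)\log^4N .$$
Let $U_i,L_i,T_i$ be the values of $U,L,T$ for the prefix $A_{\le i}$. Row $i$ is *eligible* if $k\cdot\mathsf{nnz}(A_{\le i})>T_i$. Only eligible rows use LazyProduct, which ensures that it is used only when its overhead is affordable.

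The algorithm maintains $Y=\sum w_ic_i^Ta_i$, summed over the sampled rows. It stores $Y$ as the sum of an ordinary array and the contents of a LazyProduct.

---
**Algorithm 3** LazyFD$(A,\alpha,k)$

Independently draw $\Omega$ as in Lemma 4 and $\Gamma,\Gamma'$ as in Lemma 7. Start one tracker with $\Gamma$ and a second with $\Gamma'$. Quantities of the second tracker carry a tilde. Set $\hat\Delta_0=0$ and $\hat F=\eta$.

For each row $a_i$:

1. Compute $c_i=a_i\Omega$ and give $(c_i,a_i)$ to the first tracker. Set $\hat\Delta_i=\hat\Delta_{i-1}+\|e_i\Gamma\|^2$.
2. Set
$$x_i=\beta\tau_i+\frac1N,\qquad z_i=\frac{\|a_i\|^2}{\alpha^2\hat\Delta_i},\qquad w_i=\max\Big\{1,\Big\lfloor\frac1{\max(x_i,z_i)}\Big\rfloor\Big\},$$
where $z_i=\infty$ if $\hat\Delta_i=0$. Sample the row with probability $1/w_i$. If it is not sampled, go to the next row.
3. Give $(\sqrt{w_i}\,c_i,\sqrt{w_i}\,a_i)$ to the second tracker. Set $f_i=\|\tilde e_i\Gamma'\|^2$ and add $f_i$ to $\hat F$.
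4. With probability $\pi_i=\min\{1,f_i/(\alpha^2\hat F)\}$, read $Y$, compute $\tilde e_i$ from (2), and give $\tilde e_i/\sqrt{\pi_i}$ to FD.
5. If row $i$ is eligible and $z_i\ge x_i$, call Update$(w_ic_i,a_i)$. Otherwise add $w_ic_i^Ta_i$ to the ordinary array.

Let $H,\tilde H$ be the final Gram matrices of the two trackers, and let $B_2$ be the output of FD. Return $B=[B_1;B_2]$, where $B_1=H^{1/2}\tilde H^+Y$.

---

**Theorem 10 (LazyFD)** *Let $A\in\mathbb Z^{n\times d}$ have polynomially bounded entries, and let $0<\alpha\le1$ and $1\le k\le d$. After $\alpha$ is scaled by a constant, Algorithm 3 makes one pass, uses $O(d(k+\alpha^{-1}))$ space, and with probability $0.9$ returns an $(\alpha,k)$-cov-sketch with $O(k+\alpha^{-1})$ rows. Its expected running time is*
$$O\big(\mathsf{nnz}(A)+\min\{\mathsf{nnz}(A)k,\ T\}+nk^2\log2k+dk^2\big)+\tilde O(d\alpha^{-3}+dk\alpha^{-2}),$$
*where $T=\tilde O\big(k^2\alpha^{-2}(d+kLU^\varepsilon)\big)$.*

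For $n\ge d$, the convention in Huang (2019), this bound is never asymptotically larger than (1). The sketch can be requested at any point of the stream, and the guarantee holds for each fixed prefix.

**Corollary 11** *Fix $\delta\in(0,1)$. If $U\le\mathrm{poly}(k/\alpha)$ or $L\le\mathsf{nnz}(A)^{1-\delta}$, the expected time is*
$$O(\mathsf{nnz}(A)+nk^2\log 2k)+\tilde O(d\cdot\mathrm{poly}(k/\alpha)).$$
*For $U=O(1)$, the last term is $\tilde O(dk^3\alpha^{-2}+d\alpha^{-3})$.*

**Proof** For the claims about $U$, use $L\le dU^2$. For the claim about $L$, write $z=\mathsf{nnz}(A)$ and take $\varepsilon=\delta$. Then $LU^\varepsilon\le L^{1+\delta/2}\le z^{1-\delta/2}$. Now apply $yz^{1-\delta/2}\le z+y^{2/\delta}$ with $y=k^3\alpha^{-2}\log^4N$. ■

Taking $\alpha=\gamma/2k$ gives $(1+\gamma)$ projection error in $O(dk/\gamma)$ space, with leading time $O(\mathsf{nnz}(A))$ on the same inputs. For dense inputs of this kind, the leading term falls from $O(ndk)$ to $O(nd)$.

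### 3.3. Proof of Theorem 10

Each $w_i$ is an integer in $[1,N]$, so $w_ic_i$ is a polynomially bounded integer vector. The updates sent to LazyProduct do not depend on its internal randomness. Theorem 8 therefore applies. At a cost of $N^{-c}$ in probability, we may analyze the execution in which every read of $Y$ is correct.

Put $\Lambda=\mathsf{tail}_{2k}(A)$. Let the columns of $Q$ be an orthonormal basis for the column space of $C=A\Omega$, and write
$$A=QW+R,\qquad W=Q^TA,\qquad Q^TR=0 .$$
Let $q_i$ and $r_i$ be the rows of $Q$ and $R$, and put $\theta=\alpha^2\hat\Delta_n$.

The weights $w_i$ are determined by $\Omega$ and $\Gamma$, and they satisfy $w_i-1\le1/\max(x_i,z_i)$. We also have $\hat\Delta_i\le\hat\Delta_n$ and $\|q_i\|^2=c_iH_n^+c_i^T\le\tau_i$. Consequently,
$$(w_i-1)\|a_i\|^2\le\theta,\qquad(w_i-1)\|q_i\|^2\le1/\beta.\tag{5}$$

**Lemma 12** *With probability $0.98$ over $\Omega$ and $\Gamma$,*
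$$\|R\|_F^2=O(\Lambda),\qquad\theta=O(\alpha^2\Lambda),\qquad\sum_i(w_i-1)\|r_i\|^4=O(\alpha^2\Lambda^2).$$

**Proof** Assume the event of Lemma 4. Put $R_0=A-CX_0$ and $\Phi=Q^TR_0$. Then $R=R_0-Q\Phi$, and both $\|R\|_F^2$ and $\|\Phi\|_F^2$ are at most $\|R_0\|_F^2=O(\Lambda)$. By Lemma 5, $\hat\Delta_n=\|R\Gamma\|_F^2$. Lemma 7 and Markov's inequality give the bound on $\theta$, except with probability $0.01$.

Finally, $r_i=u_i-q_i\Phi$. Using (5) and $\|q_i\Phi\|^4\le\|q_i\|^2\|\Phi\|_F^2\|q_i\Phi\|^2$, we get
$$\sum_i(w_i-1)\|r_i\|^4\le8\theta\sum_i\frac{\|u_i\|^4}{\|a_i\|^2}+\frac8\beta\|\Phi\|_F^4=O(\alpha^2\Lambda^2).\qquad■$$

Let $S=\sum\tilde e_i^T\tilde e_i$, summed over the rows sampled in line 2.

**Lemma 13** *Fix $\Omega,\Gamma$ for which Lemma 12 holds. With probability $0.99$ over the sampling in line 2,*
$$\|B_1^TB_1+S-A^TA\|_2=O(\alpha\Lambda),\qquad\mathsf{trace}(S)=O(\Lambda).$$

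**Proof** Let $D_{ii}=w_i$ if row $i$ is sampled, and $D_{ii}=0$ otherwise. Put
$$K=D-I,\qquad M=Q^TDQ,\qquad E=Q^TDR=Q^TKR .$$
Lemma 3, the inequalities (5) and Lemma 12 give
$$\begin{aligned}
&\mathsf E\|M-I\|_F^2\le t/\beta, &&\mathsf E\|E\|_F^2\le\|R\|_F^2/\beta,\\
&\mathsf E\|A^TKQ\|_F^2\le\theta t, &&\mathsf E\|A^TKR\|_F^2\le\theta\|R\|_F^2,\\
&\mathsf E\|R^TKR\|_F^2=O(\alpha^2\Lambda^2), &&\mathsf E\,\mathsf{trace}(R^TDR)=\|R\|_F^2 .
\end{aligned}$$
With probability $0.994$, none of these six quantities exceeds $1000$ times its bound. In that case $\|M-I\|_2\le1/2$, so $\|M^{-1}\|_2\le2$ and $\|M^{-2}-M^{-1}\|_2\le2$.

Write $C=QG$, where $G$ has full row rank. Then $H=G^TG$, $\tilde H=G^TMG$ and $Y=G^TQ^TDA$. It follows that
$$G\tilde H^+Y=M^{-1}Q^TDA=W+M^{-1}E,$$
and so $B_1^TB_1=(W+M^{-1}E)^T(W+M^{-1}E)$.

The projection onto the column space of $D^{1/2}C$ is $D^{1/2}QM^{-1}Q^TD^{1/2}$, and it fixes $D^{1/2}QW$. Lemma 5 for the second tracker thus gives
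$$S=R^TDR-E^TM^{-1}E .$$
In particular, $\mathsf{trace}(S)=O(\Lambda)$. Since $A^TA=W^TW+R^TR$,
$$B_1^TB_1+S-A^TA=W^TM^{-1}E+E^TM^{-1}W+E^T(M^{-2}-M^{-1})E+R^TKR.\tag{6}$$
The last two terms have norm $O(\Lambda/\beta)+O(\alpha\Lambda)=O(\alpha\Lambda)$.

The matrix $W$ can be very large, so we remove it from the first term before taking norms. From $M^{-1}=I-(M-I)M^{-1}$ and $QW=A-R$,
$$W^TM^{-1}E=A^TKR-R^TKR-(A^TKQ-E^T)M^{-1}E .$$
The norm of the right side is
$$O\Big(\sqrt{\theta\Lambda}+\alpha\Lambda+\sqrt{\theta t}\sqrt{\Lambda/\beta}+\Lambda/\beta\Big)=O(\alpha\Lambda),$$
because $\theta=O(\alpha^2\Lambda)$ and $\beta\ge\max(t,\alpha^{-2})$. The second term of (6) is the transpose of the first. ■

**Lemma 14** *Fix $\Omega$, $\Gamma$ and the sample of line 2, and let $F=\mathsf{trace}(S)$. If $F=0$, then $B_2=0$. Otherwise $\|S-B_2^TB_2\|_2=O(\alpha(F+\eta))$ with probability $0.99$. The expected number of rows given to FD is $O(\alpha^{-2}\log N)$.*

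**Proof** The vectors $\tilde e_i$ are now fixed and independent of $\Gamma'$. Zero vectors are never selected, and the others have $f_i>0$ almost surely. Let $\hat F$ denote its final value. By Lemma 7, summing over the nonzero vectors,
$$\mathsf E\hat F=F+\eta,\qquad\mathsf E\sum_i\|\tilde e_i\|^4/f_i\le2F .$$

Let $X$ be the matrix given to FD. Since $1/\pi_i-1\le\alpha^2\hat F/f_i$, Lemma 3 gives
$$\mathsf E\big[\|X^TX-S\|_F^2\mid\Gamma'\big]\le\alpha^2\hat F\sum_i\|\tilde e_i\|^4/f_i .$$
Also $\mathsf E\|X\|_F^2=F$. By four applications of Markov's inequality, with probability $0.99$ we have $\|X^TX-S\|_F=O(\alpha(F+\eta))$ and $\|X\|_F^2=O(F)$. Theorem 2 adds an error of $O(\alpha F)$.

For the number of rows, let $\hat F_i$ be the value of $\hat F$ after row $i$. Then $f_i/\hat F_i\le\ln(\hat F_i/\hat F_{i-1})$, so $\sum_i\pi_i\le\alpha^{-2}\ln(\hat F/\eta)$. Since $F\le N\|A\|_F^2\le N^5$, Jensen's inequality completes the proof. ■

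The last lemma connects the sampling rate to the cost of LazyProduct.

**Lemma 15** *Let $i^*$ be the last eligible row, and fix $\Omega$. The rows sent to LazyProduct can be divided into $g=O(\log N)$ consecutive blocks $A^{(j)}$ such that*
$$\mathsf E\sum_j\mathsf{tail}_t(A^{(j)})=O(L_{i^*}\alpha^{-2}\log N).$$

**Proof** Let $\Delta_i=\min_X\|A_{\le i}-C_{\le i}X\|_F^2$. This sequence is determined by $\Omega$, is nondecreasing, and is at most $N^4$. Divide the indices $i\le i^*$ into epochs. Epoch $0$ contains those with $\Delta_i\le1$, and epoch $j\ge1$ contains those with $2^{j-1}<\Delta_i\le2^j$. Let $A^{(j)}$ consist of the rows of epoch $j$ that are sent to LazyProduct.

For a nonempty epoch $j$, let $X_j$ attain the minimum at its last index. Then
$$\sum_{i\in\text{epoch }j}\|a_i-c_iX_j\|^2\le2^j .$$
The vectors $c_iX_j$ span a space of dimension at most $t$. Hence $\mathsf{tail}_t(A^{(j)})$ is at most the part of this sum that comes from rows of $A^{(j)}$. For $j=0$ this is at most $1$.

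Now let $j\ge1$. Row $i$ is sent only if it is sampled and $z_i\ge x_i$, and in that case $1/w_i\le2z_i$. Lemmas 5 and 7 give $\mathsf E[1/\hat\Delta_i]\le2/\Delta_i$. The probability that row $i$ is sent is therefore at most
$$2\,\mathsf E z_i\le\frac{4\|a_i\|^2}{\alpha^2\Delta_i}\le\frac{8L_{i^*}}{\alpha^22^j}.$$
So $\mathsf E\,\mathsf{tail}_t(A^{(j)})\le8L_{i^*}/\alpha^2$. Summing over the epochs proves the lemma. ■

**Correctness.** With probability at least $0.9$, LazyProduct makes no error and the conclusions of Lemmas 12, 13 and 14 all hold. If $\Lambda=0$, then $S=0$, $B_2=0$ and $B^TB=A^TA$.

If $\Lambda>0$, then $A$ has a nonsingular $2k\times2k$ submatrix. Lemma 9, with $s=1$ and $k$ in place of $t$, gives $\mathsf{tail}_k(A)\ge1/(4kU^2)\ge\eta$. Therefore
$$\begin{aligned}\|A^TA-B^TB\|_2&\le\|A^TA-B_1^TB_1-S\|_2+\|S-B_2^TB_2\|_2\\&=O(\alpha(\Lambda+\eta))=O(\alpha)\cdot\mathsf{tail}_k(A).\end{aligned}$$
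Running the algorithm with a small constant multiple of $\alpha$ gives the stated error.

**Running time.** Lines 1–3 take $O(\mathsf{nnz}(A)+nk^2\log2k)$ time in total. Initialization and the computation of $B_1$ take $O(dk^2)+\mathrm{polylog}(N)$ time. By Lemma 14, line 4 selects $O(\alpha^{-2}\log N)$ rows in expectation. Apart from calls to Read, each costs $O(dk+d/\alpha)$. This gives the term $\tilde O(d\alpha^{-3}+dk\alpha^{-2})$.

Write $T'=\min\{\mathsf{nnz}(A)k,T\}$. We show that all remaining work takes expected time $O(\mathsf{nnz}(A)+nk^2+T')$.

A direct update in line 5 costs $O(k\cdot\mathsf{nnz}(a_i))$. If $i'$ is the last ineligible row, the ineligible rows together cost $O(k\cdot\mathsf{nnz}(A_{\le i'}))$. This is $O(T')$ by the definition of eligibility. If no row is eligible, LazyProduct stays empty and is never read, so we are done.

Otherwise the last eligible row $i^*$ satisfies $T_{i^*}\le T'$. Three costs remain.

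- *Direct updates of eligible rows.* Such a row has $z_i<x_i$, so it is sampled with probability at most $2x_i$. By Theorem 6, $\sum_ix_i=O(\beta k\log N)$. Each update costs $O(kL_{i^*})$, because $\mathsf{nnz}(a_i)\le\|a_i\|^2$. Since $\beta=O(k\alpha^{-2})$, the expected total is $O(T_{i^*})$.
- *Calls to Read.* These cost $O(dk^2\alpha^{-2}\log N)=O(T_{i^*})$ in expectation.
- *Calls to Update.* By Theorem 8 and Lemma 15, their expected cost is $O(\mathsf{nnz}(A)+nk^2)$ plus
$$O\Big(k^2\big(d+(kU_{i^*})^\varepsilon L_{i^*}\alpha^{-2}\big)\log^4N\Big)=O(T_{i^*}).$$

**Space.** The embedding, the Gaussian matrices, the trackers, the ordinary array and LazyProduct occupy $O(dk)$ words. FD occupies $O(d/\alpha)$ words. The output has $t+O(1/\alpha)$ rows. This completes the proof of Theorem 10. ■

## 4. On the Threshold Between Input-Sparsity Time and Matrix Multiplication

Corollary 11 covers $L\le\mathsf{nnz}(A)^{1-\delta}$. The instances in Theorem 18 of Huang (2019) have $L=\Omega((nd)^2)$, because every entry of a product is recovered by rounding. We close this gap by asking only that most entries round correctly. The others are located and repaired, as in algorithms for correcting matrix products (Gąsieniec et al., 2017). The result places no restriction on passes or space.

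**Theorem 16** *Fix $\delta\in(0,1]$ and $c\ge2$, and let $1\le f(k)\le k$. Suppose that for every integer matrix $A$ with $L\le\mathsf{nnz}(A)^{1+\delta}$, one can compute a $(1,k)$-cov-sketch with $O(k)$ rows, with probability $2/3$, in expected time*
$$O(f(k)\,\mathsf{nnz}(A))+\tilde O((n+d)k^c).$$
*Then for all polynomially bounded $M\in\mathbb Z^{n\times d}$ and $C\in\mathbb Z^{n\times k}$, one can compute $C^TM$ exactly, with probability $2/3$, in expected time*
$$O(f(k)\,\mathsf{nnz}(M))+\tilde O((n+d)\,\mathrm{poly}(k)).$$

**Proof** Let $z=\mathsf{nnz}(M)$. We may assume $z\ge n+d$ and $z\ge(2k)^{c'}$ for a large constant $c'$. Otherwise direct multiplication is fast enough.

Write the entries in base $b=\lceil z^{\delta/20}\rceil$, giving each digit the sign of its entry. This reduces the task to $O(1)$ products in which all entries are bounded by $b$ and $M$ has at most $z$ nonzeros. If such an $M$ has fewer than $z/k$ nonzeros, we multiply directly in $O(z)$ time.

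Otherwise, split the columns of $M$ into pieces with at most $h=\lceil k^c\log^{c''}z\rceil$ nonzeros each. Here $c''$ exceeds the power of the logarithm in the hypothesis. The new matrix, still called $M$, has $d'\le d+z/h$ columns. The original product is recovered by adding the columns that belong together.

Let $w=\lceil2kb^2\sqrt{hz}\rceil$, and let $A=[wC,\ M]$ be the matrix with these two blocks side by side. Its squared row norms are at most
$$kw^2b^2+zb^2=O(k^3hz^{1+0.3\delta}).$$
For $c'$ large enough this is at most $(z/k)^{1+\delta}\le\mathsf{nnz}(A)^{1+\delta}$. The assumed algorithm therefore applies. By the choice of $h$, it returns a sketch $B$ in expected time $O(f(k)z)+\tilde O((n+d)\,\mathrm{poly}(k))$.

We have $\mathsf{tail}_k(A)\le\|M\|_F^2\le zb^2$. The upper right $k\times d'$ block of $A^TA$ is $wC^TM$. Compute the same block of $B^TB$ in $O(k^2d')=O(dk^2+z)$ time, divide it by $w$, and round it to an integer matrix $Z$. If the sketch is correct, the difference of the two blocks has rank at most $k$ and spectral norm at most $zb^2$. Its squared Frobenius norm is then at most $kz^2b^4$. The number of wrong entries in $Z$ is at most
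$$\frac{4kz^2b^4}{w^2}\le\frac z{kh}.$$

Draw $y$ uniformly from $\{1,\dots,z^3\}^k$ and compare $yZ$ with $(yC^T)M$. This takes $O(nk+z+kd')$ time. It flags no correct column, and it flags all wrong columns with probability $1-O(z^{-2})$. If at most $z/(kh)$ columns are flagged, recompute each in $O(kh)$ time, for a total of $O(z)$. If more are flagged, try again with a new sketch. A constant number of attempts for each of the $O(1)$ products gives overall success probability $2/3$. ■

Taking $f(k)=1$ shows that $1-\delta$ cannot be replaced by $1+\delta$ in Corollary 11, unless every sparse matrix can be multiplied by $k$ vectors in input-sparsity time. Any $f(k)=o(k)$ in that range would already improve on direct multiplication for all sparsity patterns.

## 5. Conclusion

For integer matrices, the guarantee of Frequent Directions can be obtained in one pass, $O(d(k+\alpha^{-1}))$ space and input-sparsity time when the entries are small, or when the squared row norms are polynomially below the number of nonzeros. Polynomially above that level, the problem contains general sparse-by-dense multiplication, and our leading term matches Huang's $O(\mathsf{nnz}(A)k)$ without improving it. The speedup comes from two complementary facts: a large tail permits sampling, and a small tail forces exact linear dependencies in an integer matrix. Reducing the additive terms and giving a finite precision analysis of the trackers are left open.

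## Appendix A. Omitted Proofs

### A.1. Subspace embedding

**Proof of Lemma 4** Consider random matrices in which each row has exactly $\zeta$ nonzeros, equal to $\pm1/\sqrt\zeta$ with independent signs. Each of the following distributions has this form. With probability $0.999$, each satisfies $\|xS\|\ge\|x\|/2$ for all $x$ in a fixed subspace of dimension at most $2k$:

- CountSketch $S_1$, with $\zeta=1$ and $O(k^2)$ columns (Meng and Mahoney, 2013; Nelson and Nguyen, 2013);
- a sparse embedding $S_2$, with $\zeta=O(\log2k)$ and $O(k\log2k)$ columns (Cohen, 2016);
- a dense sign matrix $S_3$ with $O(k)$ columns (Vershynin, 2012).

Let $\Pi=S_1S_2S_3$ with independent factors, replacing by the identity any factor that would not reduce the dimension. Let $\Omega$ be the integer matrix obtained by dropping the normalizations $1/\sqrt\zeta$. Each factor has at most $d$ rows and $O(k)$ nonzeros per row. Storing the factors and applying them in turn gives the stated space and time. Since $\Omega$ is a scalar multiple of $\Pi$, it suffices to find $X_0$ for $\Pi$.

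Fix the positions of the nonzeros in one factor $S$. Each coordinate $(xS)_j$ is then a Rademacher sum of some variance $v_j$, where $\sum_jv_j=\|x\|^2$. Its fourth moment is at most $3v_j^2$. Minkowski's inequality gives $\mathsf E\|xS\|^4\le3\|x\|^4$. Hence
$$\mathsf E\|x\Pi\|^2=\|x\|^2,\qquad\mathsf E\|x\Pi\|^4\le27\|x\|^4 .$$

Let the columns of $V$ be the top $\min(2k,\mathsf{rank}(A))$ right singular vectors of $A$, and put $b_i=a_i-a_iVV^T$. Then $\|b_i\|\le\|a_i\|$ and $\sum_i\|b_i\|^2=\mathsf{tail}_{2k}(A)$.

With probability $0.997$, the matrix $V^T\Pi$ has full row rank and least singular value at least $1/8$. In that case take $X_0=(V^T\Pi)^+V^T$. Then $u_i=b_i-b_i\Pi X_0$, so
$$\|u_i\|\le\xi_i:=\|b_i\|+8\|b_i\Pi\| .$$
The moment bounds show that $\sum_i\xi_i^2$ and $\sum_i\xi_i^4/\|a_i\|^2$ both have expectation $O(\mathsf{tail}_{2k}(A))$. Two applications of Markov's inequality finish the proof. ■

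### A.2. Recursive residuals

**Proof of Lemma 5** Fix a column vector $x\in\mathbb R^d$, and let
$$m_i=\min_b\|A_{\le i}x-C_{\le i}b\|^2=x^TA_{\le i}^T(I-P_i)A_{\le i}x .$$
The vector $b_0=H_{i-1}^+Y_{i-1}x$ attains $m_{i-1}$. Put $s=a_ix-c_ib_0$ and substitute $b=b_0+v$. Then
$$m_i-m_{i-1}=\min_v\big(v^TH_{i-1}v+(s-c_iv)^2\big)=\min_v\big(v^TH_iv-2sc_iv+s^2\big).$$
Since $c_i^T$ lies in the range of $H_i$, the minimum is $s^2(1-\tau_i)=(e_ix)^2$. Summing these increments proves the identity, because $x$ was arbitrary.

The pseudoinverse can be updated after a rank one change in $O(t^2)$ operations (Meyer, 1973). To obtain $e_i\Gamma$, maintain the $t\times4$ matrix $Y_i\Gamma=Y_{i-1}\Gamma+c_i^T(a_i\Gamma)$. ■

### A.3. Norm estimation

**Proof of Lemma 7** By rotation invariance, $\|X\Gamma\|_F^2/\|X\|_F^2$ is a convex combination of variables distributed as $\chi_4^2/4$. Such a variable has mean $1$, and its reciprocal has mean $2$. The claims follow from linearity and from the convexity of $x\mapsto1/x$. ■

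## References

J. Alman and V. Vassilevska Williams. Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs. arXiv:2610.06783, 2026.

J. Alman, J. Nogler, and V. Vassilevska Williams. Subquadratic time matrix multiplication data structures beyond the dual exponent, with applications. arXiv:2612.46974, 2027.

E. Anand, J. van den Brand, and R. McCarty. The structural complexity of matrix-vector multiplication. arXiv preprint, 2025.

A. Björklund and A. Lingas. Fast Boolean matrix multiplication for highly clustered data. In *WADS*, 2001.

R. L. Brown, J. Durbin, and J. M. Evans. Techniques for testing the constancy of regression relationships over time. *Journal of the Royal Statistical Society B*, 37(2), 1975.

K. L. Clarkson and D. P. Woodruff. Numerical linear algebra in the streaming model. In *STOC*, 2009.

K. L. Clarkson and D. P. Woodruff. Low rank approximation and regression in input sparsity time. In *STOC*, 2013.

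W. G. Cochran. *Sampling Techniques*. Wiley, third edition, 1977.

M. B. Cohen. Nearly tight oblivious subspace embeddings by trace inequalities. In *SODA*, 2016.

M. B. Cohen, C. Musco, and J. Pachocki. Online row sampling. In *APPROX/RANDOM*, 2016.

M. B. Cohen, C. Musco, and C. Musco. Input sparsity time low-rank approximation via ridge leverage score sampling. In *SODA*, 2017.

P. Drineas, R. Kannan, and M. W. Mahoney. Fast Monte Carlo algorithms for matrices I: Approximating matrix multiplication. *SIAM Journal on Computing*, 36(1), 2006.

R. Freivalds. Probabilistic machines can use less running time. In *IFIP Congress*, 1977.

L. Gąsieniec, C. Levcopoulos, A. Lingas, R. Pagh, and T. Tokuyama. Efficiently correcting matrix products. *Algorithmica*, 79, 2017.

M. Ghashami and J. M. Phillips. Relative errors for deterministic low-rank matrix approximations. In *SODA*, 2014.

M. Ghashami, E. Liberty, and J. M. Phillips. Efficient Frequent Directions algorithm for sparse matrices. In *KDD*, 2016a.

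M. Ghashami, E. Liberty, J. M. Phillips, and D. P. Woodruff. Frequent Directions: Simple and deterministic matrix sketching. *SIAM Journal on Computing*, 45(5), 2016b.

W. Hackbusch, B. Khoromskij, and S. Sauter. On $\mathcal H^2$-matrices. In *Lectures on Applied Mathematics*. Springer, 2000.

Z. Huang. Near optimal Frequent Directions for sketching dense and sparse matrices. *Journal of Machine Learning Research*, 20:1–23, 2019.

E. Liberty. Simple and deterministic matrix sketching. In *KDD*, 2013.

X. Meng and M. W. Mahoney. Low-distortion subspace embeddings in input-sparsity time and applications to robust linear regression. In *STOC*, 2013.

C. D. Meyer. Generalized inversion of modified matrices. *SIAM Journal on Applied Mathematics*, 24(3), 1973.

C. Musco and D. P. Woodruff. Is input sparsity time possible for kernel low-rank approximation? In *NIPS*, 2017.

J. Nelson and H. L. Nguyen. OSNAP: Faster numerical linear algebra algorithms via sparser subspace embeddings. In *FOCS*, 2013.

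R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing*. Cambridge University Press, 2012.

L. Wang, D. P. Woodruff, S. Xie, and S. Zhou. Space-optimal streaming algorithms via efficient encodings. arXiv:2611.40650, 2026.

D. P. Woodruff. Low rank approximation lower bounds in row-update streams. In *NIPS*, 2014.

D. P. Woodruff and T. Yasuda. High-dimensional geometric streaming in polynomial space. In *FOCS*, 2022.

D. P. Woodruff and T. Yasuda. New subset selection algorithms for low rank approximation: Offline and online. In *STOC*, 2023.

H. Yin, D. Wen, J. Li, Z. Wei, X. Zhang, P. Zhao, and Z.-H. Zhou. AeroSketch: Near-optimal time matrix sketch framework for persistent, sliding window, and distributed streams. arXiv:2601.02019, 2026.
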